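# A sharp threshold for the minimax equality on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** A special case of our main theorem reads as follows. Let $J$ be a Kostlan polynomial of degree $d\ge2$ on $\mathbf R^n\times\mathbf R^n$, that is, a centered Gaussian polynomial with covariance $(1+\langle x,x'\rangle+\langle y,y'\rangle)^d$. Let $X$ be the ball, or the sphere, of radius $r$ about the origin. Then, with probability tending to one as $n\to\infty$, the equality
$$\sup_{y\in X}\inf_{x\in X}J(x,y)=\inf_{x\in X}\sup_{y\in X}J(x,y)$$
holds if $r<(4d-6)^{-1/2}$ and fails if $r>(4d-6)^{-1/2}$. On spheres, we find the threshold for every covariance which is a polynomial with non-negative coefficients in the two inner products, and for every ratio of the dimensions. No convexity or concavity is assumed.

## 1. Introduction

We write $B_n$ and $S_n$ for the closed unit ball and the unit sphere of $\mathbf R^n$. For a function $J:X\times Y\to\mathbf R$, put
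$$\operatorname{gap}(X,Y)=\inf_X\sup_YJ-\sup_Y\inf_XJ .$$
A saddle point is a pair $(x^*,y^*)$ such that $J(x^*,y)\le J(x^*,y^*)\le J(x,y^*)$ for all $x\in X$, $y\in Y$. If one exists, the gap is zero.

From his minimax theorem for functions with unique global minima [11], Ricceri deduced a result which, in finite dimension, gives the following.

**THEOREM 1.A** ([12], Corollary 2.4 and Remark 2.4). *Let $Y$ be a convex subset of $\mathbf R^m$ and let $J:r_0B_n\times Y\to\mathbf R$ be concave in $y$ and $C^1$ in $x$. Suppose that each $\nabla_xJ(\cdot,y)$ is $L$-Lipschitz and that $\delta=\inf_Y|\nabla_xJ(0,\cdot)|>0$. If $0<r<\min\{r_0,\delta/2L\}$, then $\sup_Y\inf_XJ=\inf_X\sup_YJ$ for every closed set $X$ with $rS_n\subseteq X\subseteq rB_n$.*

Thus the curvature of a small sphere can replace convexity. Polyak's theorem on the images of small balls [10] is of the same nature; see also [17]. These results give sufficient conditions. They do not say at which radius the equality breaks down for a given function, and Theorem 1.A still needs concavity in one variable.

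We determine where the equality breaks down for Gaussian polynomials in high dimension, with neither variable convex or concave. The answer (Theorem 2.1) depends on one explicit number $\Theta$. If $\Theta<1$, there is an exact saddle point, and the equality holds on all sets between the spheres and the balls. If $\Theta>1$, the gap on the spheres has the same order as the function itself. Theorem 2.2 gives the threshold when $J$ is affine in $y$ and $Y$ is a ball, a case which falls within the setting of Theorem 1.A.

The closest earlier work is that of Huang and Sellke [8], who study these polynomials under the name of multi-species spherical spin glasses. They find the regime in which there are only four critical points on the product of the spheres, and they compute the critical values and the radial derivatives there. Their formulas indicate $\Theta\le1$ as a second-order necessary condition at one of those four points. We prove global optimality in each variable when $\Theta<1$, and a gap bounded away from zero whenever $\Theta>1$, inside or outside their regime. The two thresholds are different (Remark 2.2). For random matrix games in mixed strategies, where the gap is always zero, see [3] and [9].

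We shall use three known theorems. The first is Gordon's inequality, extended from finite sets by continuity.

**THEOREM 1.B** ([6]). *Let $Z,Z'$ be centered Gaussian processes with continuous paths on a product $I\times I'$ of compact metric spaces. Suppose that the covariance of $Z$ minus that of $Z'$ is non-negative, and is zero at any two points with the same first coordinate. Then, for each continuous non-random $\psi$,*
$$\mathbf E\min_I\max_{I'}(Z+\psi)\ge\mathbf E\min_I\max_{I'}(Z'+\psi).$$

The idea of applying it in both directions to a convex-concave problem comes from [14] and [18]. We apply it to probability measures on the balls. The second theorem is due to Hargé.

**THEOREM 1.C** ([7], Theorem 1.1). *Let $P$ be the standard Gaussian measure on $\mathbf R^N$. Let $Q$ be a probability measure with a log-concave density with respect to $P$, and let $\bar G$ be its mean. Then $\int\varphi(G-\bar G)\,dQ(G)\le\int\varphi\,dP$ for every convex $\varphi\ge0$.*

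For the third, let $\zeta(p)=\sum_k\gamma_kp^k$ be a polynomial with $\gamma_k\ge0$. A *$\zeta$-field* on $\mathbf R^n$ is a centered Gaussian polynomial with covariance $\zeta(\langle x,x'\rangle)/n$. It can be realized as
$$H=\sum_kH_k,\qquad H_k(x)=\sqrt{\gamma_k/n}\,\langle G_k,x^{\otimes k}\rangle,$$
where all the entries of the tensors $G_k$ are independent standard Gaussian variables. The symbols $\zeta',\zeta''$ without an argument denote the derivatives at $1$.

**THEOREM 1.D** ([1], Theorem 1.1; see also [2], [5]). *If $\zeta''<\zeta'$, then $\max_{S_n}H\to\sqrt{\zeta'}$ in probability.*

In [1], $\zeta$ is not affine and $\gamma_0=0$. The affine case is immediate, and the constant term $H_0$ tends to zero.

## 2. Results

Throughout, $n,m\to\infty$ with $m/n\to\lambda\in\,]0,+\infty[$. We fix a polynomial
$$\xi(p,q)=\sum_{k,l=0}^dc_{kl}p^kq^l,\qquad c_{kl}\ge0,$$
and, for $x\in\mathbf R^n$ and $y\in\mathbf R^m$, we set
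$$J(x,y)=\sum_{k,l}\sqrt{c_{kl}/n}\,\langle G_{kl},x^{\otimes k}\otimes y^{\otimes l}\rangle ,$$
with independent standard Gaussian tensors $G_{kl}$. The covariance of $J$ is $\xi(\langle x,x'\rangle,\langle y,y'\rangle)/n$. Other radii $r,r'$ are covered by replacing $\xi$ with $\xi(r^2p,r'^2q)$.

Let $\xi_1,\xi_2,\xi_{11},\xi_{12},\xi_{22}$ be the partial derivatives of $\xi$ at $(1,1)$. We assume $\xi_{12}>0$, since otherwise $J$ is a function of $x$ plus a function of $y$. Put
$$\rho_1=\sqrt{\frac{\xi_{11}}{\xi_1}},\qquad \rho_2=\sqrt{\frac{\xi_{22}}{\xi_2}},\qquad \omega=\Big(\frac{\xi_{12}^2}{\xi_1\xi_2}\Big)^{1/4},$$
$$\Theta_1=\rho_1+\lambda^{1/4}\omega,\qquad\Theta_2=\rho_2+\lambda^{-1/4}\omega,\qquad\Theta=\max\{\Theta_1,\Theta_2\}.$$
We write "w.h.p." for "with probability tending to one".

**THEOREM 2.1.** *The following assertions hold.*

*(i) If $\Theta<1$, then w.h.p. $J$ has a unique saddle point in $B_n\times B_m$, and this lies in $S_n\times S_m$. Hence, w.h.p.,*
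$$\sup_Y\inf_XJ=\inf_X\sup_YJ$$
*for all sets $X,Y$ with $S_n\subseteq X\subseteq B_n$ and $S_m\subseteq Y\subseteq B_m$. The common value tends in probability to $\sqrt{\lambda\xi_2}-\sqrt{\xi_1}$.*

*(ii) If $\Theta=1$, then $\operatorname{gap}(X,Y)\to0$ in probability, uniformly over these sets.*

*(iii) If $\Theta>1$, there is $c>0$ such that w.h.p. $\operatorname{gap}(S_n,S_m)\ge c$. If also $c_{20},c_{02}>0$, the same is true of $\operatorname{gap}(B_n,B_m)$.*

The proof has three ingredients. The first is a deterministic criterion for the existence of a saddle point. The second is the exact rate at which a $\zeta$-field decreases away from its maximum. The third is a comparison which separates the two variables.

Below, $C$ denotes constants independent of the dimensions and of the small parameters $\varepsilon,\delta,t$. Derivatives are measured in operator norm. We begin with the deterministic part.

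**LEMMA 2.1.** *Given $\eta,L>0$, there is $\varepsilon>0$, independent of $n$, with the following property. Let $f\in C^3(B_n)$ have its derivatives of orders $1,2,3$ bounded by $L$. Suppose that, for some $x_0\in S_n$,*
$$f(x)\ge f(x_0)+\eta(1-\langle x_0,x\rangle)-\varepsilon\qquad(x\in B_n).$$
*Then $f$ has a unique global minimum in $B_n$, and this lies in $S_n$.*

PROOF. Every global minimum $x$ satisfies $|x-x_0|^2\le2(1-\langle x_0,x\rangle)\le2\varepsilon/\eta$. The hypothesis at $(1-\sqrt\varepsilon)x_0$ gives $|\nabla f(x_0)|\ge\eta-C\sqrt\varepsilon$. So, for small $\varepsilon$, the gradient does not vanish at a global minimum, which must therefore lie in $S_n$.

Suppose that $x_1\ne x_2$ are global minima. Let $h(t)=f(x_1\cos t+w\sin t)$ be the restriction of $f$ to the great circle through them. Since $h(0)\le f(x_0)$, we have
$$h(t)+h(-t)-2h(0)\ge2\eta(1-\cos t)-2\varepsilon\qquad(0<t<\pi/2).$$
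As $|h'''|\le C$, the choice $t=\varepsilon^{1/3}$ gives $h''(0)\ge\eta-C\varepsilon^{1/3}$. The short arc from $x_1$ to $x_2$ has length at most $C\sqrt\varepsilon$, so $h$ is strictly convex on it. This is a contradiction. △

Let $\mathcal P(X)$ be the set of Borel probability measures on a compact set $X$, with the weak topology. A measure in place of a variable means integration in that variable. For a measure $\mu$ on a unit ball, put
$$T_k(\mu)=\int x^{\otimes k}d\mu,\qquad D(\mu)=1-|T_1(\mu)|^2 .$$
The function $D$ is concave and non-negative, and it vanishes at the Dirac masses of the sphere.

**PROPOSITION 2.1.** *Given $\eta,L>0$, the following holds for all small $\varepsilon>0$, independently of $n,m$. Let $J$ be any $C^3$ function on $B_n\times B_m$ with its derivatives of orders $1,2,3$ bounded by $L$. Suppose that, for some $v\in\mathbf R$,*
$$\max_{y\in S_m}J(\mu,y)\ge v+2\eta D(\mu)-\varepsilon\qquad(\mu\in\mathcal P(B_n)),\tag{2.1}$$
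$$\min_{x\in S_n}J(x,\nu)\le v-2\eta D(\nu)+\varepsilon\qquad(\nu\in\mathcal P(B_m)).\tag{2.2}$$
*Then $J$ has a unique saddle point in $B_n\times B_m$. This lies in $S_n\times S_m$, and its value is within $\varepsilon$ of $v$.*

PROOF. We apply the classical minimax theorem [13] twice. First, the continuous convex-concave function
$$\Gamma(\mu,\nu)=J(\mu,\nu)-\eta D(\mu)+\eta D(\nu)$$
has a saddle point $(\mu_0,\nu_0)$. Testing it against Dirac masses of the spheres, we get
$$v+\eta D(\mu_0)-\varepsilon\le\Gamma(\mu_0,\nu_0)\le v-\eta D(\nu_0)+\varepsilon .$$
So $D(\mu_0)+D(\nu_0)\le2\varepsilon/\eta$. Let $x_0,y_0$ be the unit vectors in the directions of $T_1(\mu_0),T_1(\nu_0)$. Then $\int|x-x_0|^2d\mu_0\le2D(\mu_0)\le C\varepsilon$, and likewise for $\nu_0$.

For $x\in B_n$, the derivative of $\Gamma((1-t)\mu_0+t\delta_x,\nu_0)$ at $t=0$ is non-negative. This means that
$$J(x,\nu_0)\ge J(\mu_0,\nu_0)+2\eta\big(|T_1(\mu_0)|^2-\langle T_1(\mu_0),x\rangle\big).$$
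From this and the analogous inequality in $y$, we obtain
$$J(x,y_0)\ge J(x_0,y_0)+2\eta(1-\langle x_0,x\rangle)-C\sqrt\varepsilon\qquad(x\in B_n),\tag{2.3}$$
$$J(x_0,y)\le J(x_0,y_0)-2\eta(1-\langle y_0,y\rangle)+C\sqrt\varepsilon\qquad(y\in B_m).\tag{2.4}$$

Second, $J(\mu,\nu)$ itself has a saddle point $(\mu^*,\nu^*)$. Since $J(\mu^*,y_0)\le J(x_0,\nu^*)$, integrating (2.3) and (2.4) gives
$$\int|x-x_0|^2d\mu^*+\int|y-y_0|^2d\nu^*\le C\sqrt\varepsilon .$$
Hence $|J(\cdot,\nu^*)-J(\cdot,y_0)|\le C\varepsilon^{1/4}$. By (2.3) and Lemma 2.1, $J(\cdot,\nu^*)$ has a unique global minimum $x^*$, and $x^*\in S_n$. The measure $\mu^*$ is carried by the global minima of this function, so $\mu^*=\delta_{x^*}$. In the same way, $\nu^*=\delta_{y^*}$ with $y^*\in S_m$.

Thus $(x^*,y^*)$ is a saddle point. If $(x',y')$ is any saddle point, then $x'$ minimizes $J(\cdot,y^*)$ and $y'$ maximizes $J(x^*,\cdot)$, so $(x',y')=(x^*,y^*)$. The bound on the value follows from (2.1) and (2.2). △

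We pass to random fields. From now on, $o(1)$ denotes a quantity which tends to zero in probability, uniformly in the points and measures involved. We use four standard facts.

**(F1)** By a net argument, the norm of a standard Gaussian tensor of fixed order, as a multilinear form in dimension $O(n)$, has mean $O(\sqrt n)$. It also has Gaussian tails. So there is $L$ such that w.h.p. our fields, their homogeneous components and their derivatives up to order three are bounded by $L$ on the unit balls. These suprema are bounded in $L^2$.

**(F2)** A $K$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$. Iterated suprema and infima of our fields, over points of the balls or measures on them, have $K\le C/\sqrt n$. So they equal their means up to $o(1)$. If the field depends linearly on finitely many bounded parameters, then, by (F1), these quantities (w.h.p.) and their means are $C$-Lipschitz in the parameters. The error is then uniform in the parameters as well.

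**(F3)** By the Sudakov–Fernique inequality, enlarging the variances of the increments of a centered Gaussian process does not decrease its expected maximum. Comparison with a linear field gives $\mathbf E\max_{S_n}H\le\sqrt{\zeta'}$ for every $\zeta$-field $H$.

**(F4)** For $x\in S_n$, let $W(x)$ be the restriction of the Hessian of $H$ to $x^\perp$, and put $s=\sqrt{\zeta''}$. Let $\pi_s$ be the semicircle law on $[-2s,2s]$. For each bounded Lipschitz $\varphi$,
$$\frac1n\operatorname{tr}\varphi(W(x))=\int\varphi\,d\pi_s+o(1)\qquad\text{uniformly in }x\in S_n .$$
In particular, every $W(x)$ has an eigenvalue at least $2s-o(1)$.

Here is the argument for (F4), as in [15]. For fixed $x$, $W(x)$ is a GOE matrix with off-diagonal variance $s^2/n$. By the Hoffman–Wielandt inequality, the left side is a $C/n$-Lipschitz function of standard Gaussian variables. By Wigner's theorem and (F2), a fixed deviation has probability at most $e^{-cn^2}$. A union bound over a net with $e^{O(n)}$ points, together with (F1), completes the argument.

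The next lemma is the usual differentiation of the maximum (compare [2], Remark 2).

**LEMMA 2.2.** *Let $\zeta''<\zeta'$, and let $H$ be the sum of a $\theta$-field $F$ and an independent $(\zeta-\theta)$-field. For each $\varepsilon>0$ there is $\delta>0$ such that w.h.p.*
$$\big|F(x)-\theta'/\sqrt{\zeta'}\big|\le\varepsilon$$
*for all $x\in S_n$ with $H(x)\ge\max_{S_n}H-\delta$.*

PROOF. For small $|t|$, Theorem 1.D applies to $H+tF$, which is a $(\zeta+(2t+t^2)\theta)$-field. So, at the points in question,
$$tF(x)\le\max_{S_n}(H+tF)-\max_{S_n}H+\delta\le t\theta'/\sqrt{\zeta'}+Ct^2+\delta+o(1).$$
Take $t=\pm\sqrt\delta$. △

For non-constant $\zeta$, put
$$\kappa(\zeta)=\frac{(\sqrt{\zeta'}-\sqrt{\zeta''})^2}{\sqrt{\zeta'}} .$$
When $\zeta''<\zeta'$, the largest eigenvalue of the spherical Hessian at the maximum of $H$ tends to $-\kappa(\zeta)$ ([1], (1.8)). We show that this local constant governs the decrease of $H$ on the whole ball. In the language of physics, this is a bound on the Franz–Parisi potential [4] at zero temperature.

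**LEMMA 2.3.** *Let $H$ be a $\zeta$-field with $\zeta''<\zeta'$, and let $\varepsilon>0$. Then w.h.p. there is $\hat x\in S_n$ such that*
$$H(x)\le\sqrt{\zeta'}-\kappa(\zeta)(1-\langle x,\hat x\rangle)+\varepsilon\qquad(x\in B_n).$$

PROOF. It suffices to obtain the error $C\varepsilon$. Choose $\delta\le\varepsilon^2$ so that Lemma 2.2 holds for every component $H_k$. Given $G=(G_k)$, draw $\hat x\in S_n$ with density
$$w_G(x)=\frac{e^{bnH(x)}}{\int_{S_n}e^{bnH}}$$
with respect to the uniform probability measure. A cap of radius $\delta/2L$ has measure at least $e^{-K(\delta)n}$, for some $K(\delta)$. So, if we fix $b>2K(\delta)/\delta$, then w.h.p. $H(\hat x)\ge\max_{S_n}H-\delta$. By (F1), the tangential gradient of $H$ at $\hat x$ then has norm at most $C\varepsilon$. By Lemma 2.2 and (F1),
$$\big|\mathbf EH_k(\hat x)-k\gamma_k/\sqrt{\zeta'}\big|\le\varepsilon+o(1).\tag{2.5}$$

Fix $e\in S_n$. By rotational invariance, we may suppose that $\hat x=e$ and that $G$ has the law $dQ=w_G(e)\,dP$, where $P$ is the standard Gaussian measure. The function $\log\int e^{bnH}$ is convex in $G$, so the density $w_G(e)$ is log-concave.

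Write $x=pe+z$ with $z\perp e$, and put $u=u(p)=\zeta'(p)/\zeta'\in[-1,1]$. We estimate separately the mean of $H$ under $Q$ and its fluctuation.

Let $\bar G=\mathbf E_QG$, $\bar H_k=\mathbf E_QH_k$ and $\bar H=\sum_k\bar H_k$. Gaussian integration by parts gives $\bar G=\mathbf E_Q\nabla_G\log w_G(e)$. Therefore
$$\bar H_k(x)=b\gamma_k\big(p^k-\mathbf E\langle\tau,x\rangle^k\big),$$
where $\tau$ is drawn with density $w_G$ and $G$ has law $Q$. The law of $\tau$ is invariant under the orthogonal maps fixing $e$. So the tangential gradient of $\bar H$ at $e$ is zero. Also, $\mathbf E\langle\tau,z\rangle^2\le1/(n-1)$, whence $\bar H_k(x)=p^k\bar H_k(e)+o(1)$. By (2.5),
$$\bar H(x)\le\sqrt{\zeta'}\,pu+C\varepsilon+o(1)\qquad(x\in B_n).\tag{2.6}$$

Next, let $g$ be the tangential gradient of $H$ at $e$, and put $H^\circ(x)=H(x)-u\langle g,z\rangle$. Under $P$, for $z'\perp e$, we have
$$n\mathbf E\langle g,z'\rangle^2=\zeta'|z'|^2,\qquad n\mathbf E\big[H(x)\langle g,z'\rangle\big]=\zeta'u\langle z,z'\rangle .$$
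Consider a slice $\Sigma=\{pe+z:z\perp e,\ |z|=r\}$, where $p^2+r^2\le1$. For $x,x'\in\Sigma$,
$$n\mathbf E_P\big(H^\circ(x)-H^\circ(x')\big)^2=2\zeta(p^2+r^2)-2\zeta(p^2+\langle z,z'\rangle)-\zeta'u^2|z-z'|^2\le\zeta'(1-u^2)|z-z'|^2 .$$
By (F3), the convex function $M(G)=\max_\Sigma H^\circ$ satisfies
$$\mathbf E_PM\le\sqrt{\zeta'(1-u^2)(1-p^2)} .$$
Apply Theorem 1.C to $\varphi=\max\{M-\mathbf E_PM,0\}$, whose $P$-mean tends to zero by (F2). We get $M(G-\bar G)\le\mathbf E_PM+o(1)$ under $Q$.

Now $M(G-\bar G)=\max_\Sigma(H-\bar H-u\langle g,z\rangle)$, and $|g|\le C\varepsilon$ w.h.p. under $Q$. With (2.6), this gives, w.h.p.,
$$H(x)\le\sqrt{\zeta'}\Big(pu+\sqrt{1-p^2}\sqrt{1-u^2}\Big)+C\varepsilon\qquad(x\in\Sigma).\tag{2.7}$$

To bound the right side, put $\rho=\sqrt{\zeta''/\zeta'}$ and consider the plane unit vectors
$$\mathbf p=(p,\sqrt{1-p^2}),\qquad\mathbf u=(u,\sqrt{1-u^2}),\qquad\mathbf e=(1,0).$$
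Since $1-p^j\le j(1-p)$ on $[-1,1]$, we have $1-u\le\rho^2(1-p)$. That is, $|\mathbf u-\mathbf e|\le\rho|\mathbf p-\mathbf e|$. By the triangle inequality,
$$1-\langle\mathbf p,\mathbf u\rangle=\tfrac12|\mathbf p-\mathbf u|^2\ge\tfrac12(1-\rho)^2|\mathbf p-\mathbf e|^2=(1-\rho)^2(1-p).$$
As $\kappa(\zeta)=\sqrt{\zeta'}(1-\rho)^2$, (2.7) gives the required bound on $\Sigma$. Finally, a number of slices independent of $n$ is enough to form an $\varepsilon$-dense subset of $B_n$, and (F1) extends the bound to all of $B_n$. △

The following converse makes no initial assumption on $\zeta''$.

**LEMMA 2.4.** *Let $\zeta,\theta$ be non-constant polynomials with non-negative coefficients. Let $H$ be a $\zeta$-field and $\hat x$ a global maximum of $H$ on $S_n$. Suppose that, along a subsequence,*
$$H(x)\le H(\hat x)-\theta(1)+\theta(\langle x,\hat x\rangle)+o(1)\qquad(x\in S_n).\tag{2.8}$$
*Then $\zeta''<\zeta'$ and $\theta'\le\kappa(\zeta)$.*

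PROOF. With the notation of (F4), put
$$R(x)=\langle\nabla H(x),x\rangle=\sum_kkH_k(x),\qquad A(x)=R(x)I-W(x).$$
Thus $-A(x)$ is the spherical Hessian. With $c_0=(\theta(1)-\theta(0))/2>0$, (2.8) implies
$$H(x)\le H(\hat x)-c_0(1-\langle x,\hat x\rangle^2)+o(1).\tag{2.9}$$

Let $H(x)\ge H(\hat x)-\delta$, and let $w\perp x$ be a unit vector. By (2.9), $c_0\langle w,\hat x\rangle^2\le\delta+o(1)$. Add the inequalities (2.9) at the two points $x\cos t\pm w\sin t$ and use Taylor's formula. For $t>0$, this yields
$$t^2\langle A(x)w,w\rangle\ge2c_0\sin^2t-Ct^3-4\delta-o(1).$$
Choosing first $t$ and then $\delta$ small, we find that w.h.p.
$$A(x)\ge c_0I\quad\text{whenever}\quad H(x)\ge H(\hat x)-\delta.\tag{2.10}$$

We now prove that $\zeta''<\zeta'$. We may suppose $s=\sqrt{\zeta''}>0$. At the points in (2.10), (F4) gives
$$R(x)\ge2s+c_0-o(1),\qquad\frac1n\operatorname{tr}A(x)^{-1}\le\frac1s+o(1).\tag{2.11}$$
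For the second inequality, use the test function $\varphi(a)=1/\max\{2s-a,c_0\}$ and the identity $\int(2s-a)^{-1}d\pi_s(a)=1/s$.

Let $\tilde H$ be an independent field with polynomial $p\,\zeta'(p)$, and fix a small $t>0$. The field $H+t\tilde H$ has the same law as $\sum_k\sqrt{1+kt^2}\,H_k$. Evaluating the latter at $\hat x$, and using (2.11) and (F2), we get
$$\mathbf E\max_{S_n}(H+t\tilde H)-\mathbf E\max_{S_n}H\ge\frac{t^2}2(2s+c_0)-Ct^4-o(1).\tag{2.12}$$

For an upper bound, let $x_+,x_-$ maximize $H$ on the two closed hemispheres $\pm\langle x,\hat x\rangle\ge0$. We choose these points as functions of $H$ alone. Let $x_t$ maximize $H+t\tilde H$ on $S_n$, and let $z\in\{x_+,x_-\}$ correspond to a hemisphere containing $x_t$. W.h.p.,
$$H(z)\ge H(x_t)\ge H(\hat x)-2Lt .$$
By (2.9), both $z$ and $x_t$ are within $C\sqrt t$ of the pole of that hemisphere. So $z$ is a critical point of $H$ on $S_n$, and (2.10) and (2.11) hold at $z$.

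Let $w$ be the initial velocity of the shortest geodesic from $z$ to $x_t$, parametrized on $[0,1]$. Let $\tilde g$ be the tangential gradient of $\tilde H$ at $z$. Then
$$0\le(H+t\tilde H)(x_t)-(H+t\tilde H)(z)\le t\langle\tilde g,w\rangle-\tfrac12\langle A(z)w,w\rangle+C(|w|^3+t|w|^2).$$
Since $|w|\le C\sqrt t$, this forces $|w|\le Ct$. Therefore
$$\max_{S_n}(H+t\tilde H)\le\max_{S_n}H+t\tilde H(z)+\frac{t^2}2\langle A(z)^{-1}\tilde g,\tilde g\rangle+Ct^3 .$$

Condition on $H$. At each of the two points $x_\pm$, the value of $\tilde H$ is $o(1)$, and its tangential gradient is Gaussian with covariance $(\zeta'+\zeta'')I/n$. By Chebyshev's inequality, (2.10) and (2.11),
$$\langle A(z)^{-1}\tilde g,\tilde g\rangle\le\frac{\zeta'+\zeta''}{s}+o(1).$$
Compare this with (2.12), using (F2). Letting $n\to\infty$ and then $t\to0$, we get $2s+c_0\le(\zeta'+s^2)/s$. Hence $\zeta''=s^2<\zeta'$.

Lemma 2.2 is now available, and it gives $R(\hat x)=(\zeta'+\zeta'')/\sqrt{\zeta'}+o(1)$. By (F4), there is a unit vector $w\perp\hat x$ with $\langle A(\hat x)w,w\rangle\le\kappa(\zeta)+o(1)$. Applying (2.8) at $\hat x\cos t+w\sin t$, we obtain
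$$\theta(1)-\theta(\cos t)\le\tfrac12\kappa(\zeta)t^2+Ct^3 .$$
Divide by $t^2$ and let $t\to0$. △

We come to the comparison. Let $U$ be a $\xi(\cdot,1)$-field on $\mathbf R^n$. For each $k$, let $V_k$ be $\sqrt{m/n}$ times a field on $\mathbf R^m$ with polynomial $\sum_lc_{kl}q^l$. Take all these fields independent, and put
$$V=\sum_kV_k,\qquad a_k(\mu)=|T_k(\mu)|,\qquad K(\mu,y)=U(\mu)+\sum_ka_k(\mu)V_k(y).$$
Here $|T_k(\mu)|\in[0,1]$ is the Euclidean norm of the tensor. Put also $\ell_k=\sum_llc_{kl}$, so that
$$\sum_k\ell_k=\xi_2,\qquad\sum_kk\ell_k=\xi_{12}.$$

**LEMMA 2.5.** *For each non-empty compact $\mathcal M\subseteq\mathcal P(B_n)$ and each continuous non-random $\psi:\mathcal M\to\mathbf R$,*
$$\mathbf E\min_{\mathcal M}\max_{S_m}(J+\psi)\ge\mathbf E\min_{\mathcal M}\max_{S_m}(K+\psi)-\frac C{\sqrt n},$$
$$\mathbf E\max_{S_m}\min_{\mathcal M}J\le\mathbf E\max_{S_m}\min_{\mathcal M}K+\frac C{\sqrt n}.$$

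PROOF. Take further independent standard Gaussian variables $g_{kl}$, and put
$$Z(\mu,y)=J(\mu,y)+\sum_{k,l}\sqrt{c_{kl}/n}\,a_k(\mu)g_{kl}.$$
Then $\mathbf E\sup|Z-J|\le C/\sqrt n$. At the points $(\mu,y)$ and $(\mu',y')$, the covariance of $Z$ minus that of $K$ is
$$\frac1n\sum_{k,l}c_{kl}\Big(a_k(\mu)a_k(\mu')-\langle T_k(\mu),T_k(\mu')\rangle\Big)\Big(1-\langle y,y'\rangle^l\Big).$$
This is non-negative, and it vanishes if $\mu=\mu'$ or $y=y'$. Apply Theorem 1.B to $Z,K$, and then to $-Z,-K$ with the two variables exchanged. △

PROOF OF THEOREM 2.1. *Assertion (i).* Put $v=\sqrt{\lambda\xi_2}-\sqrt{\xi_1}$. We first establish (2.1), using only $\Theta_1<1$ and $\rho_2<1$.

Let $\hat y$ maximize $V$ on $S_m$. By Lemma 2.2,
$$V_k(\hat y)=\ell_k\sqrt{\lambda/\xi_2}+o(1).$$
Fix $\varepsilon>0$, and let $\hat x$ be given by Lemma 2.3 for the field $-U$. For $\mu\in\mathcal P(B_n)$, put $\Delta=1-\langle T_1(\mu),\hat x\rangle$. Then $\Delta\ge D(\mu)/2$, and
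$$U(\mu)\ge-\sqrt{\xi_1}+\sqrt{\xi_1}(1-\rho_1)^2\Delta-\varepsilon,\qquad a_k(\mu)\ge\int\langle x,\hat x\rangle^kd\mu\ge1-k\Delta .$$
Consequently,
$$K(\mu,\hat y)\ge v+\sqrt{\xi_1}\Big((1-\rho_1)^2-\sqrt\lambda\,\omega^2\Big)\Delta-\varepsilon-o(1).$$
The coefficient of $\Delta$ is positive because $\Theta_1<1$. Call it $4\eta$. Since $\varepsilon$ is arbitrary,
$$\min_{\mathcal P(B_n)}\max_{S_m}(K-2\eta D)\ge v-o(1).$$
By (F2) and Lemma 2.5, the same holds with $J$ in place of $K$. So, for every $\varepsilon>0$, (2.1) holds w.h.p.

After exchanging the variables, $-\sqrt{n/m}\,J$ is a model of the same kind, with $\lambda$ replaced by $1/\lambda$. Hence (2.2) also holds w.h.p., after decreasing $\eta$ if necessary. Proposition 2.1 and (F1) now give (i).

*Assertion (ii).* Add to $J$ an independent field of the same kind with polynomial $t^2(p+q)$, where $t>0$. This increases $\xi_1$ and $\xi_2$ and leaves the second derivatives unchanged. So the new value of $\Theta$ is less than $1$. W.h.p. the function has changed by at most $Ct$ on $B_n\times B_m$. By (i), all the gaps of $J$ are w.h.p. at most $2Ct$.

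*Assertion (iii).* Suppose that $\mathbf E\operatorname{gap}(S_n,S_m)\to0$ along a subsequence. By (F2), the claim for spheres will follow if we show that $\Theta\le1$.

For $a\in[0,1]^{d+1}$, put
$$M(a)=\max_{S_m}\sum_ka_kV_k,\qquad N(a)=\mathbf EM(a),\qquad\chi(a)=\sum_k\ell_k(1-a_k^2),$$
and let $\mathbf 1=(1,\dots,1)$. Apply the first inequality of Lemma 2.5 to the Dirac masses of $S_n$, and the second to $\mathcal P(S_n)$. This gives
$$\mathbf E\min_{S_n}\max_{S_m}J\ge\mathbf E\Big[\min_{S_n}U+M(\mathbf 1)\Big]-o(1),$$
$$\mathbf E\max_{S_m}\min_{S_n}J\le\mathbf E\min_{\mu\in\mathcal P(S_n)}\Big[U(\mu)+M(a(\mu))\Big]+o(1).$$
The minimum over $\mu$ never exceeds $\min_{S_n}U+M(\mathbf 1)$. By our assumption, the difference between them therefore tends to zero in $L^1$. Using (F2), we obtain
$$U(\mu)-\min_{S_n}U\ge N(\mathbf 1)-N(a(\mu))-o(1)\qquad(\mu\in\mathcal P(S_n)).$$

Let $\hat x$ minimize $U$ on $S_n$, and take $\mu=(1-t)\delta_{\hat x}+t\delta_x$ with $x\in S_n$ and $0<t<1$. Then $1-a_k(\mu)^2=2t(1-t)(1-\langle x,\hat x\rangle^k)$. Writing $a=a(\mu)$ and $\theta(p)=\sum_k\ell_kp^k$, we have
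$$t\big(U(x)-U(\hat x)\big)\ge N(\mathbf 1)-N(a)-o(1),\qquad\chi(a)=2t(1-t)\big(\theta(1)-\theta(\langle x,\hat x\rangle)\big).\tag{2.13}$$
Note that $\theta'=\xi_{12}>0$. We use (2.13) twice, first with a rough bound on $N(\mathbf 1)-N(a)$ and then with a sharp one.

For fixed $a$, the field $V$ has the law of $\sum_ka_kV_k+\tilde V$. Here $\tilde V=\sum_k\sqrt{1-a_k^2}\,\tilde V_k$, and the $\tilde V_k$ are independent copies of the $V_k$. At a global maximum of $\sum_ka_kV_k$ on $S_m$, the value of $\tilde V$ is $o(1)$, and its tangential gradient has squared norm $\lambda\chi(a)+o(1)$. Move along the great circle in the direction of this gradient. By (F1) and (F2), we get
$$N(\mathbf 1)-N(a)\ge c\,\chi(a)-o(1),$$
with $c>0$ independent of $a$. The error is uniform in $a$, because $N$ is $C$-Lipschitz.

By (2.13) with $t=1/2$, the field $-U$ satisfies (2.8) with the polynomial $c\,\theta$. Lemma 2.4 gives $\rho_1<1$. By symmetry, $\rho_2<1$ as well.

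Theorem 1.D now gives $N(\mathbf 1)=\sqrt{\lambda\xi_2}+o(1)$, while (F3) gives $N(a)\le\sqrt{\lambda(\xi_2-\chi(a))}+o(1)$. Hence
$$N(\mathbf 1)-N(a)\ge\tfrac12\sqrt{\lambda/\xi_2}\;\chi(a)-o(1).$$
So, for each $t\in\,]0,1[$, the field $-U$ satisfies (2.8) with the polynomial $(1-t)\sqrt{\lambda/\xi_2}\,\theta$. Apply Lemma 2.4 again and let $t\to0$. We find
$$\sqrt{\lambda/\xi_2}\;\xi_{12}\le\sqrt{\xi_1}(1-\rho_1)^2 .$$
Since $\rho_1<1$, this says that $\Theta_1\le1$. By symmetry, $\Theta_2\le1$. The claim for spheres is proved.

Finally, let $c_{20},c_{02}>0$. For fixed $(x,y)\in B_n\times B_m$, restrict the Hessian of $J(\cdot,y)$ at $x$ to a hyperplane orthogonal to $x$. The result is a GOE matrix with off-diagonal variance at least $2c_{20}/n$. By the argument for (F4), w.h.p. this Hessian has an eigenvalue below $-\sqrt{c_{20}}$ at every point of $B_n\times B_m$.

Put $h=\operatorname{gap}(B_n,B_m)$, and choose $x_0,y_0$ with $\max_{B_m}J(x_0,\cdot)-\min_{B_n}J(\cdot,y_0)=h$. Then $x_0$ minimizes $J(\cdot,y_0)$ up to $h$. Moving from $x_0$ in both directions along the corresponding eigenvector gives
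$$\sqrt{c_{20}}\,t^2-Ct^3\le2h\qquad(0\le t\le1-|x_0|).$$
If $h$ is below a fixed small constant, it follows that $1-|x_0|\le C\sqrt h$. Likewise $1-|y_0|\le C\sqrt h$. Projecting $x_0,y_0$ onto the spheres, we get $\operatorname{gap}(S_n,S_m)\le h+C\sqrt h$. So $h$ is w.h.p. bounded away from zero. △

**REMARK 2.1.** For $\Theta<1$, the proof shows that w.h.p. $x^*$ is the unique global minimum of $J(\cdot,y^*)$ and $y^*$ is the unique global maximum of $J(x^*,\cdot)$. So, outside the critical case, the equality on the spheres holds only in the presence of the kind of uniqueness on which [11] and [12] rest. We do not decide whether an exact saddle point exists when $\Theta=1$, and we do not compute the gap when $\Theta>1$.

We give two consequences of Theorem 2.1. The first contains the statement in the abstract.

**COROLLARY 2.1.** *Let $d\ge2$, and let $J$ be the centered Gaussian polynomial on $\mathbf R^n\times\mathbf R^m$ with covariance $(1+\langle x,x'\rangle+\langle y,y'\rangle)^d$. Put $\Lambda=\max\{\lambda,1/\lambda\}$ and*
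$$r_c=\Big((d-1)(1+\Lambda^{1/4})^2-2\Big)^{-1/2}.$$
*If $0<r<r_c$, then w.h.p. the gap is zero on $rB_n\times rB_m$ and on $rS_n\times rS_m$. If $r>r_c$, there is $c>0$ such that w.h.p. both gaps are at least $c\sqrt n$.*

PROOF. Apply Theorem 2.1 to $J(rx,ry)/\sqrt n$, for which $\xi=(1+r^2p+r^2q)^d$. We have $c_{20},c_{02}>0$ and
$$\rho_1^2=\rho_2^2=\omega^2=\frac{(d-1)r^2}{1+2r^2}.$$
So $\Theta=(1+\Lambda^{1/4})\,\omega$. This is strictly increasing in $r$ and equals $1$ at $r_c$. △

**REMARK 2.2.** Let $d\ge3$ and $\lambda=1$. By Theorem 1.6 of [8], this polynomial has w.h.p. exactly four critical points on $rS_n\times rS_m$ when $r^2<1/(2d-4)$. Four is the least possible number for a Morse function. Corollary 2.1 shows that the minimax equality nevertheless fails for
$$\frac1{4d-6}<r^2<\frac1{2d-4}.$$

For the second consequence, we return to the setting of Theorem 1.A. Let $J$ be affine in $y$, and let $y$ range over the convex set $B_m$. The optimal $y$ may now be an interior point.

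**THEOREM 2.2.** *Let $\xi(p,q)=\alpha(p)+\beta(p)q$, where $\alpha'(0)>0$ and $\beta$ is not constant. Let $t_*\in\,]0,1]$ be the maximum point on $[0,1]$ of the strictly concave function*
$$v(t)=t\sqrt{\lambda\beta(1)}-\sqrt{\alpha'(1)+t^2\beta'(1)} .$$
*Put $\xi^t(p,q)=\xi(p,t^2q)$, and let $\Theta_*$ be the value of $\Theta_1$ for $\xi^{t_*}$.*

*(i) If $\Theta_*<1$, then w.h.p. $J$ has a saddle point $(x^*,y^*)$ in $B_n\times B_m$ with $x^*\in S_n$. Hence $\operatorname{gap}(X,B_m)=0$ whenever $S_n\subseteq X\subseteq B_n$.*

*(ii) If $\Theta_*>1$, there is $c>0$ such that w.h.p. $\operatorname{gap}(S_n,B_m)\ge c$.*

PROOF. The function $J(x,ty)$ is the model with polynomial $\xi^t$. Let $H^\alpha,H^\beta$ be independent fields with polynomials $\alpha,\beta$. For $t\in[0,1]$, put
$$w_n(t)=t\sqrt{\lambda\beta(1)}-\mathbf E\max_{S_n}(H^\alpha+tH^\beta),$$
$$w_n^-(t)=\mathbf E\max_{tS_m}\min_{S_n}J,\qquad w_n^+(t)=\mathbf E\min_{S_n}\max_{tS_m}J .$$
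These functions are $C$-Lipschitz, and $w_n$ is concave. Lemma 2.5, applied to the Dirac masses of $S_n$, gives
$$w_n^-(t)-o(1)\le w_n(t)\le w_n^+(t)+o(1)\tag{2.14}$$
uniformly in $t$. By Theorem 1.D, $w_n(t)\to v(t)$ on the relatively open set of those $t$ for which $\xi^t$ has $\rho_1<1$.

*Assertion (i).* For $\xi^{t_*}$ we have $\Theta_1<1$ and $\rho_2=0$. Put $v_*=v(t_*)$. By the proof of Theorem 2.1(i), there is $\eta>0$ such that, for each $\varepsilon>0$, w.h.p.
$$\max_{y\in B_m}J(\mu,y)\ge v_*+2\eta D(\mu)-\varepsilon\qquad(\mu\in\mathcal P(B_n)).\tag{2.15}$$

Fix a small $\delta\in\,]0,t_*[$. The concave functions $w_n$ converge to $v$ near $t_*$. So $\max w_n\to v_*$ and, if $\varepsilon\le\delta$ is small enough, eventually $w_n(t)\le v_*-2\varepsilon$ for $|t-t_*|\ge\delta$.

Consider the concave function $\phi(y)=\min_{B_n}J(\cdot,y)$. By (2.14) and (F2), w.h.p. $\phi\le v_*+\varepsilon$ on $B_m$, and the convex set
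$$\Omega=\{y\in B_m:\phi(y)\ge v_*-\varepsilon\}$$
lies in the shell $t_*-\delta\le|y|\le t_*+\delta$. By the parallelogram law, $\Omega$ has diameter at most $4\sqrt\delta$.

Let $(\mu_0,y_0)$ be a saddle point of $J(\mu,y)-\eta D(\mu)$ on $\mathcal P(B_n)\times B_m$. By (2.15), its value is at least $v_*+\eta D(\mu_0)-\varepsilon$. It is also at most $\phi(y_0)\le v_*+\varepsilon$. Hence $y_0\in\Omega$ and $D(\mu_0)\le2\varepsilon/\eta$. As in Proposition 2.1, (2.3) follows for some $x_0\in S_n$.

Now let $(\mu^*,y^*)$ be a saddle point of $J(\mu,y)$. The point $y^*$ maximizes $\phi$, so $y^*\in\Omega$ and $|y^*-y_0|\le4\sqrt\delta$. Thus (2.3) holds with $y^*$ in place of $y_0$ and with error $C\sqrt\delta$. For small $\delta$, Lemma 2.1 shows that $J(\cdot,y^*)$ has a unique global minimum $x^*$, and that $x^*\in S_n$. So $\mu^*=\delta_{x^*}$, which proves (i).

*Assertion (ii).* Suppose that $\mathbf E\operatorname{gap}(S_n,B_m)\to0$ along a subsequence. We show that $\Theta_*\le1$. By (F2),
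$$\max_{[0,1]}w_n^-\ge\mathbf E\max_{B_m}\min_{S_n}J-o(1)\ge\mathbf E\min_{S_n}\max_{B_m}J-o(1)\ge\max_{[0,1]}w_n^+-o(1).$$
Pass to a further subsequence along which maximum points of $w_n^-$ converge to some $t_0$. By the last display and (2.14),
$$w_n^+(t_0)-w_n^-(t_0)\to0,\qquad w_n(t_0)\ge\max_{[0,1]}w_n-o(1).\tag{2.16}$$

On $[-1,1]$ we have $\beta(1)-\beta(p)\le\beta'(1)(1-p)$ and $\alpha(1)-\alpha(p)\ge\alpha'(0)(1-p)$. So (F3) gives
$$w_n(t)\ge w_n(0)+t\sqrt{\lambda\beta(1)}-Ct^2 .$$
In view of (2.16), this shows that $t_0>0$.

By the first relation in (2.16) and Theorem 2.1(iii), the polynomial $\xi^{t_0}$ has $\Theta\le1$. In particular it has $\rho_1<1$, so $w_n\to v$ near $t_0$. By the second relation in (2.16), $t_0$ is then a local maximum of $v$ on $[0,1]$. Hence $t_0=t_*$ and $\Theta_*\le1$. Assertion (ii) follows from (F2). △

**REMARK 2.3.** Theorem 2.2 covers cases in which the number $\delta$ of Theorem 1.A is zero. Take $\lambda=9$, $\alpha(p)=p+p^2$ and $\beta(p)=b+p$. Then $t_*=1$ and
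$$\Theta_*=\frac1{\sqrt2}+\frac{\sqrt3}{(4b+4)^{1/4}},$$
which is less than $1$ for large $b$. On the other hand, $\sqrt n\,\nabla_xJ(0,y)=G_{10}+G_{11}y$. Here $|G_{10}|=(1+o(1))\sqrt n$, and the least singular value of the $n\times m$ matrix $G_{11}$ is $(2+o(1))\sqrt n$ [16]. So w.h.p. this gradient vanishes at some point of $B_m$.

## References

[1] D. BELIUS, J. ČERNÝ, S. NAKAJIMA and M. SCHMIDT, *Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field*, J. Stat. Phys., **186** (2022); arXiv:2104.06345.

[2] W.-K. CHEN and A. SEN, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys., **350** (2017), 129-173.

[3] R. COSSON and L. MASSOULIÉ, *The value of random zero-sum games*, arXiv:2601.07759.

[4] S. FRANZ and G. PARISI, *Recipes for metastable states in spin glasses*, J. Physique I, **5** (1995), 1401-1415.

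[5] Y. V. FYODOROV, *High-dimensional random fields and random matrix theory*, Markov Process. Related Fields, **21** (2015), 483-518.

[6] Y. GORDON, *Some inequalities for Gaussian processes and applications*, Israel J. Math., **50** (1985), 265-289.

[7] G. HARGÉ, *A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces*, Probab. Theory Related Fields, **130** (2004), 415-440.

[8] B. HUANG and M. SELLKE, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[9] Y. ICHIKAWA, *Thermal min-max games: unifying bounded rationality and typical-case equilibrium*, arXiv:2602.14858.

[10] B. T. POLYAK, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., **9** (2001), 159-168.

[11] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

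[12] B. RICCERI, *Applying twice a minimax theorem*, arXiv preprint, July 2019.

[13] M. SION, *On general minimax theorems*, Pacific J. Math., **8** (1958), 171-176.

[14] M. STOJNIC, *Regularly random duality*, arXiv:1303.7295.

[15] E. SUBAG, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math., **74** (2021), 1021-1044.

[16] J. W. SILVERSTEIN, *The smallest eigenvalue of a large dimensional Wishart matrix*, Ann. Probab., **13** (1985), 1364-1368.

[17] N. N. THIEU and N. D. YEN, *Minimax theorems for possibly nonconvex functions*, arXiv:2510.26710.

[18] C. THRAMPOULIDIS, S. OYMAK and B. HASSIBI, *Regularized linear regression: a precise analysis of the estimation error*, Proc. Mach. Learn. Res., **40** (2015), 1683-1709.
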